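# Age-Dependent Link Probabilities in Decentralized Federated Learning: Tight Limits on Acceleration and Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract**—The CedFL mechanism for decentralized federated learning raises the probability of any link that has been idle for too long. We determine how much such rules can change the speed of model mixing at a fixed level of traffic. In our model, links act independently, start in steady state, have fixed aggregation weights in $[0,1]$, and become more likely to fire as they age. The exchanges of a round run one at a time in random order. Let $s^2$ be the squared coefficient of variation of the time between two exchanges on a link. We prove that, on every network, such a rule beats the spectral bound for memoryless links by at most a factor $O(1/s^2)$. CedFL's own rule, suitably tuned, attains this factor on a ring of $m$ workers, where it halves the disagreement with $\Theta(m^2)$ exchanges instead of $\Omega(m^3)$. Conversely, with weights $1/2$ and algebraic connectivity at most one, a rule loses at most a factor $O(1/s^2)$. Every rule with small $s$ and a deadline of at most twice its mean interval loses that much on large stars.

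**Index Terms**—*Decentralized Federated Learning, Probabilistic Communication, Gossip, Renewal Processes, Lower Bounds.*

## 1 Introduction

In decentralized federated learning (DFL), workers alternate local training with model exchanges between neighbors. To save bandwidth, the CedFL mechanism of Liu et al. [1] activates each link with an assigned probability. It also has a safeguard [1, Section 3.2]. Once a link has been idle for a threshold number of rounds, its probability is multiplied by a coefficient in each further round, until the link is used.

This safeguard gives the links memory. The analysis in [1], like the classical analysis of randomized gossip [2], rests on a one-round spectral quantity and does not model that memory. Two questions arise. 1) **Acceleration:** Regular exchanges could carry information farther than independent ones. How much can be gained without extra traffic? 2) **Slowdown:** Regular exchanges could also keep combining the same groups of workers. How much can be lost?

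Existing comparisons of cyclic and random update orders [6]–[8] lose factors that grow with the size or the operator norm of the system. We show that, for independent links, both questions are governed by one property of the rule: the ratio $s^2$ of the variance of its interval to the squared mean. Our contributions, all in the model of Section 2.1, are as follows:

- We prove a lower bound on the mixing time for every network and all weights in $[0,1]$. A link is worth at most $O(1/s^2)$ memoryless links of the same rate, and at most $O(1)$ if its weight is at most $1/2$ (Theorem 1).
- We show that the bound is attained on a ring, by CedFL's rule with a large threshold and weights close to one. The links need no coordination and the workers keep no momentum variable (Theorem 4 and Corollary 7).
- We prove a converse with no dependence on degrees. A link of weight $1/2$ is worth at least $\Omega(s^2)$ memoryless links, up to an additive term for the longest mean interval (Theorem 2). Large stars attain this loss for every rule with small $s$ and a deadline of at most twice its mean (Theorem 5).

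## 2 Preliminaries and Problem Formulation

### 2.1 Network Model

There are $m$ workers on a connected graph $G$. A link has *age* $a$ in a round if its last exchange took place $a$ rounds earlier. It then fires with probability $h(a)$, and we call $h$ its *rule*. The interval $\xi$ between two exchanges satisfies
$$q(a):=\Pr(\xi\ge a)=\prod_{b<a}(1-h(b)).$$
Write $\tau=\mathbb E\xi$, $\sigma^2=\operatorname{Var}\xi$ and $s=\sigma/\tau$. The link carries $1/\tau$ exchanges per round. The rule has *deadline* $D$ if $\xi\le D$ always. Different links $e$ may have different rules.

A memoryless link has $h\equiv p$, so $\tau=1/p$ and $s^2=1-p$. CedFL's rule, with probability $p$, threshold $H$ and coefficient $\beta>1$, is
$$h(a)=\min\{1,\;p\beta^{(a-H)_+}\}.\tag{1}$$

**Assumption 1.** *(Monotone Rules)* Every $h_e$ is nondecreasing and nonzero, and $s_e>0$.

**Assumption 2.** *(Independent Stationary Links)* Links are independent. Each initial age has the stationary law $\pi_e(a)=q_e(a)/\tau_e$.

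**Assumption 3.** *(Pairwise Exchanges)* The exchanges of a round run one at a time, in a fresh uniformly random order. An exchange on $e=\{i,j\}$ applies
$$W_e=I-2w_eP_e,\qquad P_e=\tfrac12(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^{\top},$$
where $w_e\in[0,1]$ is fixed. Note that $P_e$ is an orthogonal projection.

When the active links form a matching, this is the aggregation step of [1, Eq. (3)], with $w_e=\eta\rho/p_e$ computed from the assigned probability. We do not include the step of [1] that resamples until each round's graph is connected.

### 2.2 Problem Formulation

Let $\Phi_T$ be the product of the exchange matrices of $T$ rounds, and let $J=\mathbf 1\mathbf 1^\top/m$. We study the mixing time
$$T_\varepsilon=\min\{T:\ \mathbb E\|\Phi_T-J\|^2\le\varepsilon\},$$
where $\|\cdot\|$ is the spectral norm. Give each link two conductances,
$$\kappa_e^+=\frac1{\tau_e}\min\Big\{\frac{w_e}{1-w_e},\frac1{s_e^2}\Big\},\qquad \kappa_e^-=\frac1{\tau_e}\min\{w_e(1-w_e),\,s_e^2\}.$$
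Let $\lambda^\pm$ be the second smallest eigenvalue of the Laplacian $2\sum_e\kappa_e^\pm P_e$. Let $\lambda_2(G)$ be that of the unweighted Laplacian.

### 2.3 Convergence Analysis

**Theorem 1.** *Under Assumptions 1–3,*
$$T_{1/4}\ge \frac1{2000\,\lambda^+}.$$

**Theorem 2.** *Under Assumptions 1–3, let $\gamma=\min\{1/(20\tau_{\max}),\,\lambda^-/50000\}$, where $\tau_{\max}=\max_e\tau_e$. Then $\mathbb E\|\Phi_T-J\|^2\le m(1+\gamma)^{-T}$ for all $T$. In particular,*
$$T_\varepsilon=O\big((\tau_{\max}+1/\lambda^-)\ln(m/\varepsilon)\big).$$

The proofs are presented in APPENDIX B. Both rest on one inequality, which we now set up.

Fix the order of the links in every round. Let $\mathcal V$ be a Euclidean space with contractions $\mathbf W_e$, and let $\pi=\bigotimes_e\pi_e$. On $L^2(\pi;\mathcal V)$ define
$$(\mathcal T_e\chi)(a)=h_e(a)\,\mathbf W_e\chi(1)+(1-h_e(a))\,\chi(a+1).$$
Here $\chi(a)$ is the section of $\chi$ on which link $e$ has age $a$. It lies in the $L^2$ space of the other ages.

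Start from a constant function $\psi_0$ and apply the operators $\mathcal T_e$ in reverse chronological order. Let $\psi_n$ be the result after the last $n$ rounds. Let $\chi_{e,n}$ be the function to which $\mathcal T_e$ is applied on the way from $\psi_n$ to $\psi_{n+1}$. Dropping the index $e$, put
$$z_n=\mathbf W\chi_n(1),\qquad y_n(a)=\chi_n(a)-z_n,$$
$$\mathcal D_n=\|\chi_n(1)\|^2-\|z_n\|^2,\qquad \mathcal E_n=\sum_a h(a)q(a+1)\|y_n(a+1)\|^2.$$
Use the identity $\|hu+(1-h)v\|^2=h\|u\|^2+(1-h)\|v\|^2-h(1-h)\|u-v\|^2$ together with $\sum_aq(a)h(a)=1$. This gives
$$\Delta_{e,n}:=\|\chi_n\|^2-\|\mathcal T_e\chi_n\|^2=\frac{\mathcal D_n+\mathcal E_n}{\tau},\qquad \sum_e\Delta_{e,n}=\|\psi_n\|^2-\|\psi_{n+1}\|^2.\tag{2}$$
In particular, every $\mathcal T_e$ is a contraction. The term $\mathcal D_n$ is the energy lost through aggregation, and $\mathcal E_n$ is the energy lost through uncertainty about the firing time.

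**Lemma 3.** *Under Assumption 1, let $1\le R\le1+1/(20\tau)$. For every $T$ and every age $a$ with $q(a)>0$,*
$$\sum_{n<T}R^{2n}\|y_n(a)\|^2\le\frac{1000}{s^2}\sum_{n<T}R^{2n}\mathcal E_n .$$

The proof is presented in APPENDIX A. The difficulty is that $\mathcal E_n$ sees only the ages at which the link is likely to fire, while the conclusion covers all ages.

**Discussion:** Theorem 2 also bounds the consensus distance during training. Suppose that the workers start from a common model and that each local update has norm at most $\Gamma$. Unrolling the recursion and applying Minkowski's inequality bounds the root-mean-square consensus distance by
$$\Gamma\sum_{k\ge1}\min\{1,\sqrt m\,(1+\gamma)^{-k/2}\}=O(\Gamma\ln m/\gamma).$$

## 3 Extremal Constructions

In this section all links use the same rule, and Assumptions 1–3 hold.

### 3.1 Acceleration on a Ring

With $w$ close to one, an exchange nearly swaps two models. Under a regular rule, the two links at a ring worker tend to fire alternately, whatever their phases. A model that arrives on one link then leaves on the other, so it keeps its direction instead of performing a random walk.

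**Theorem 4.** *Let $K=10^4$. Suppose that the rule has deadline $D$ and that*
$$K\le m\le \frac{\tau}{K(D-\tau+1)}.$$
*On the ring of $m$ workers with weights $1-1/m$, for every $\varepsilon\in(0,1/2)$, after $O(m\tau\ln(1/\varepsilon))$ rounds we have $\|\Phi_T-J\|^2\le\varepsilon$ with probability at least $7/8$. In particular, $T_{1/4}=O(m\tau)$. The implied constants are absolute.*

The proof is presented in APPENDIX C.

### 3.2 Slowdown on a Star

On a large star, a leaf mixes almost only with the leaves that fire in the same round. These groups dissolve only as their phases drift apart, which takes about $1/s^2$ periods.

**Theorem 5.** *Suppose that $\tau\ge2$, $s^2\le1/120$, and the rule has deadline $D\le2\tau$. On the star with $m\ge3$ workers and any weights in $[0,1]$,*
$$T_{1/m}\ge\min\Big\{\sqrt m,\ \frac{\tau}{120\,s^2}(\ln m-6)\Big\}.$$

The proof is presented in APPENDIX D. The star has $\lambda_2(G)=1$. With weights $1/2$, Theorem 2 therefore matches this bound up to a constant for large $m$. It also shows that memoryless links with the same traffic need only $O(\tau\ln m)$ rounds.

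## 4 Performance Evaluation

Our evaluation is analytical. For a rule used on all links, define
$$\text{gain}=\sup_{G,\,w}\frac{\tau/\lambda_2(G)}{T_{1/4}},\qquad \text{loss}=\sup_{G:\,\lambda_2(G)\le1}\frac{T_{1/m}}{\tau\ln m/\lambda_2(G)},$$
where the loss uses weights $1/2$. Monotone rules have $s\le1$, as follows by summing (3) below over $a$. Theorems 1 and 2 thus bound both quantities by $O(1/s^2)$. Both are $O(1)$ for memoryless links with $p\le1/2$, which justifies the benchmarks.

**Lemma 6.** *Fix $\beta>1$ in (1).*

*(i) If $H$ is fixed and $p\to0$, then $\tau=\Theta(\ln(1/p))$, $D-\tau=O(1)$ and $s^2=\Theta(\tau^{-2})$.*

*(ii) If $p=H^{-2}$ and $H\to\infty$, then $\tau=\Theta(H)$, $D-\tau=O(1)$ and $s^2=\Theta(\tau^{-1})$.*

*Proof.* The deadline is $D=H+\lceil\log_\beta(1/p)\rceil$. For $H<D-j<D$ we have $\beta^{-j}\le h(D-j)<\beta^{1-j}$. Since $\Pr(\xi=a)\le h(a)$,
$$\mathbb E(D-\xi)^k\le pHD^k+\sum_{j\ge1}j^k\beta^{1-j}\qquad(k=1,2).$$
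This gives $D-\tau=O(1)$, with $\sigma^2=O(1)$ in case (i) and $\sigma^2=O(H)$ in case (ii).

In case (i), $q(D-2)\ge(1-p)^H\prod_{j\ge3}(1-\beta^{1-j})=\Omega(1)$. So the events $\xi=D-2$ and $\xi>D-2$ both have probability $\Omega(1)$, and $\sigma^2=\Omega(1)$. In case (ii), $\Pr(\xi\le H/2)=\Omega(1/H)$ and $\tau\ge H-O(1)$, so $\sigma^2=\Omega(H)$. □

**Corollary 7.** *Under Assumptions 1–3, the bounds in Table 1 hold. In particular, the factor $1/s^2$ in Theorem 1 and the factor $s^2$ in Theorem 2 are optimal up to constants.*

TABLE 1: Worst-case effect of a rule at equal traffic.

| Rule | $1/s^2$ | Gain | Loss |
|---|---|---|---|
| Memoryless, $p\le1/2$ | $\Theta(1)$ | $O(1)$ | $O(1)$ |
| CedFL, $H$ fixed, $p\to0$ | $\Theta(\tau^2)$ | $\Omega(\tau)$ and $O(\tau^2)$ | $\Theta(\tau^2)$ |
| CedFL, $p=H^{-2}$, $H\to\infty$ | $\Theta(\tau)$ | $\Theta(\tau)$ | $\Theta(\tau)$ |

*Proof.* The upper bounds follow from Theorems 1 and 2. By Lemma 6, Theorem 4 applies with $m=\Theta(\tau)$ in both regimes. The ring has $\lambda_2(G)=\Theta(m^{-2})$, so the gain is $\Omega(m)$. Theorem 5 with $m\to\infty$ gives the lower bounds on the loss. □

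**Number of model exchanges.** The ring construction uses $mT_{1/4}/\tau=O(m^2)$ exchanges in expectation. To compare it with other policies, take $\varphi_i=\sqrt{2/m}\cos(2\pi i/m)$, whose squared difference across any link is at most $8\pi^2/m^3$.

- For fixed memoryless probabilities $p_e\le1/2$ and any weights in $[0,1]$, we get $\lambda^+\le16\pi^2m^{-3}\sum_ep_e$. By Theorem 1, such a policy needs $\Omega(m^3)$ exchanges.
- Starting from $x=\varphi$, an exchange with weight in $[0,1]$ changes $\langle\varphi,x\rangle$ by at most $8\pi/m^2$. So every schedule of such exchanges needs $\Omega(m^2)$ of them, and the construction is order-optimal.

## 5 Related Works

Spectral bounds for memoryless gossip go back to Boyd et al. [2], and MATCHA [3] optimizes activation probabilities for training. Bounded intercommunication intervals give deterministic guarantees that are polynomial in $m$ [5]. Even et al. [4] analyze a non-Poisson loss-network model, and they accelerate Poisson gossip with an additional momentum variable. Non-Poisson link timing has also been studied for voter models and random walks [13], [14].

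The closest comparison theorems concern update orders for projections. Oswald and Zhou [6] bound cyclic and shuffled relaxation sweeps, with losses that depend on an operator norm. Gaitonde and Mossel [7] and Sun and Ye [8] show that cyclic orders can lose factors polynomial in the dimension. Our star is a renewal analogue of such examples. Kwon [9] shows that a random Gibbs scan costs at most twice as much as a deterministic one, which parallels the case $w\le1/2$ of Theorem 1. Randomly permuted coordinate descent is treated in [10]. We are not aware of an earlier bound, in either direction, that identifies the sharp dependence on the interval variance.

Acceleration by over-relaxation [11] and by persistent motion [12] is classical, and we do not improve the best known rate for averaging on a ring. Theorem 4 shows that independent, noisy link timers produce this effect, and Theorem 1 gives its limit. Lemma 3 follows the general idea of hypocoercivity [16], in which transport spreads the effect of localized noise.

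## 6 Conclusion

For independent stationary links with monotone rules and sequential pairwise exchanges, memory can improve or degrade the spectral mixing bound by a factor of order $1/s^2$. Up to the additive term in Theorem 2, it can do no more. One tuning of CedFL's rule attains both extremes, on different networks and with different weights.

The results concern model mixing and do not give a lower bound on training loss. The constants are not optimized, and those in Theorem 4 are very large. The exact gain for a fixed threshold remains open, between $\ln(1/p)$ and $\ln^2(1/p)$.

## APPENDIX A: PROOF OF LEMMA 3

We use Sz.-Nagy's dilation theorem [15]. For every contraction $C$ on a complex Hilbert space, there is a unitary $U$ on a larger space such that $\langle u,C^ju\rangle=\langle u,U^ju\rangle$ for all $j\ge0$ and all $u$ in the original space. We complexify our spaces when applying it.

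**Step 1: A formula for $y$.** We have $\chi_{n+1}=S_n\mathcal T_e\chi_n$, where $S_n$ is a product of operators of other links. It acts as the same contraction on every section. Also, $\chi_0$ does not depend on the age of $e$.

Equip sequences $(v_n)_{n<T}$ with the norm $\|v\|_R^2=\sum_nR^{2n}\|v_n\|^2$. Define $(\mathbf Sv)_0=0$ and $(\mathbf Sv)_{n+1}=S_nv_n$. Then $\mathbf S$ is nilpotent and has norm at most $R$.

Put $u_0=y_0(1)$ and $u_{n+1}=S_nz_n-z_{n+1}$. The recursion for $\chi_n$ becomes $y(a)=u+(1-h(a))\mathbf Sy(a+1)$. Hence
$$y(a)=Q_a(\mathbf S)u,\qquad Q_a(\zeta)=\sum_{j\ge0}\frac{q(a+j)}{q(a)}\zeta^j .$$

**Step 2: Tail estimates.** Since $h$ is nondecreasing, $q(a+i)\le q(a)q(1+i)$. Therefore
$$\sum_{i\ge0}q(a+i)\le\tau q(a).\tag{3}$$
Let $c(\zeta)=\sum_jc_j\zeta^j$ be a nonnegative combination of the $Q_a$. Its coefficients are nonincreasing. By (3), its tails satisfy $\sum_{i\ge j}c_i\le(1-1/\tau)^jc(1)$. Summation by parts gives
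$$c(R)\le\frac{c(1)}{1-(\tau-1)(R-1)}\le\frac{20}{19}c(1),\qquad \sum_{j\ge1}(c_{j-1}-c_j)R^j=c_0+(R-1)c(R).\tag{4}$$

**Step 3: A combination controlled by $\mathcal E$.** Let $\Lambda(a)=\sum_{b\le a}h(b)$, and define
$$B(\zeta)=\sum_jB_j\zeta^j,\qquad B_j=\sum_a\Lambda(a)q(a+1+j),\qquad V=B(1).$$
By Step 1, $B(\mathbf S)u=\sum_a\Lambda(a)q(a+1)y(a+1)$. Note also that $V=\sum_{b\le a}\Lambda(b)q(a+1)$.

Monotonicity of $h$ gives
$$\Lambda(a)^2\le2\sum_{b\le a}h(b)\Lambda(b)\le2h(a)\sum_{b\le a}\Lambda(b).$$
Thus $\sum_aq(a+1)\Lambda(a)^2/h(a)\le2V$, where terms with $h(a)=0$ are omitted because their $\Lambda(a)$ vanishes. By Cauchy–Schwarz,
$$\|B(\mathbf S)u\|_R^2\le2V\sum_{n<T}R^{2n}\mathcal E_n.\tag{5}$$
Writing $\xi=1+\sum_{a\ge1}\mathbf 1\{\xi>a\}$ and using $\Pr(\xi\le b)\le\Lambda(b)$, we also obtain
$$\sigma^2\le2\sum_{b\le a}\Pr(\xi\le b)\Pr(\xi>a)\le2V.\tag{6}$$

**Step 4: Coercivity.** Let $A(\zeta)=(1+\tau(1-\zeta))B(\zeta)=\sum_jA_j\zeta^j$. Since $B_j=\sum_bh(b)\,\mathbb E(\xi-b-j)_+$, the series $B$ is a nonnegative combination of the polynomials
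$$B^{(k)}(\zeta)=\sum_{j<k}(k-j)\zeta^j,\qquad k\ge1.$$
Let $|\zeta|=1$ and $F=\zeta+\dots+\zeta^k$. Then $(1-\zeta)B^{(k)}=k-F$, and Fejér's identity gives $\operatorname{Re}B^{(k)}=(k+|F|^2)/2$. With $x=\operatorname{Re}F\le k$,
$$\operatorname{Re}\big[(1+\tau(1-\zeta))B^{(k)}\big]\ge\frac{k+x^2}2+\tau(k-x)\ge\frac{k(\min\{k,\tau\}+1)}2\ge\frac12\sum_{j<\lceil\tau\rceil}(k-j)_+ .$$
Summing over the combination and using the tail estimate of Step 2,
$$\operatorname{Re}A(\zeta)\ge\tfrac12\sum_{j<\lceil\tau\rceil}B_j\ge\tfrac12(1-\exp(-1))V\ge0.31V .$$
The dilation theorem, applied to $\mathbf S/R$, gives $\operatorname{Re}\langle v,A(\mathbf S/R)v\rangle_R\ge0.31V\|v\|_R^2$. By (4),
$$\|A(\mathbf S)-A(\mathbf S/R)\|\le\sum_j|A_j|(R^j-1)\le B(R)-V+\tau(R-1)B(R)\le\tfrac2{19}V .$$
Hence $\|A(\mathbf S)v\|_R\ge(V/5)\|v\|_R$ for every $v$.

**Step 5: Conclusion.** Power series in $\mathbf S$ commute, so
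$$A(\mathbf S)y(a)=(1+\tau(1-\mathbf S))Q_a(\mathbf S)\,B(\mathbf S)u .$$
By (3) and (4), the operator in front of $B(\mathbf S)u$ has norm at most
$$Q_a(R)+\tau\big(2+(R-1)Q_a(R)\big)\le59\tau/19 .$$
Combining this with Step 4, (5) and (6),
$$\|y(a)\|_R^2\le\frac{25}{V^2}\Big(\frac{59\tau}{19}\Big)^22V\sum_{n<T}R^{2n}\mathcal E_n\le\frac{1000\,\tau^2}{\sigma^2}\sum_{n<T}R^{2n}\mathcal E_n .\qquad\square$$

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1.* Fix the orders. Take $\mathcal V=\mathbb R^m$, $\mathbf W_e=W_e$ and $\psi_0=\varphi$, where $\varphi\perp\mathbf 1$ is a unit eigenvector for $\lambda^+$. Then $\psi_T$ is the conditional expectation of $\Phi_T^\top\varphi$ given the initial ages.

For a fixed link, $y_n(1)=2wP\chi_n(1)$ and $\mathcal D_n=4w(1-w)\|P\chi_n(1)\|^2$. If $w<1$, then $\|y_n(1)\|^2=\frac w{1-w}\mathcal D_n$. Combine this with Lemma 3 for $R=1$ and with (2). Writing $\Delta_e=\sum_{n<T}\Delta_{e,n}$, we get
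$$\sum_{n<T}\|y_{e,n}(1)\|^2\le1000\,\kappa_e^+\tau_e^2\,\Delta_e .$$

Applying $\mathcal T_e$ to $\chi_{e,n}$ changes its $\pi$-mean by $-\mathbb Ey_{e,n}(1)/\tau_e$. This vector lies in the range of $P_e$. By (2), $\sum_e\Delta_e\le1$. Two applications of Cauchy–Schwarz now give
$$1-\mathbb E\langle\varphi,\Phi_T\varphi\rangle=\sum_{e,n}\frac{\langle P_e\varphi,\mathbb Ey_{e,n}(1)\rangle}{\tau_e}\le\sum_e\|P_e\varphi\|\sqrt{1000\,T\kappa_e^+\Delta_e}\le\sqrt{500\,T\lambda^+}.$$
This bound survives averaging over the orders. If $\mathbb E\|\Phi_T-J\|^2\le1/4$, then $\mathbb E\langle\varphi,\Phi_T\varphi\rangle\le1/2$, and so $T\ge1/(2000\lambda^+)$. □

*Proof of Theorem 2.* Let $\mathcal V$ consist of the $m\times m$ matrices $X$ with $\mathbf 1^\top X=0$, under the Frobenius norm. Take $\mathbf W_eX=W_eXW_e$ and $\psi_0=I-J$. Then $\psi_T$ is the conditional expectation of $(\Phi_T-J)^\top(\Phi_T-J)$ given the initial ages and the orders. Put $R=1+\gamma$ and $M_n=\mathbb E\|\psi_n\|^2$, where the expectation is over the orders.

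Fix a link with $\kappa_e^->0$. We have
$$\|WXW\|^2\le\|WX\|^2=\|X\|^2-4w(1-w)\|PX\|^2,\qquad\|PWXW\|\le\|PX\|.$$
Hence $\mathcal D_n\ge4w(1-w)\|Pz_n\|^2$. Write $\|y_n\|^2=\sum_a\pi_e(a)\|y_n(a)\|^2$. Then
$$\|P\chi_n\|^2\le\frac{\mathcal D_n}{2w(1-w)}+2\|y_n\|^2,\qquad\|(\mathcal T_e-I)\chi_n\|\le2\|y_n\|.\tag{7}$$
The second bound holds because $(\mathcal T_e\chi_n-\chi_n)(a)=(1-h(a))y_n(a+1)-y_n(a)$.

The functions $\chi_{e,n}$ differ from link to link, so we compare them with a common one. Generate each round's order by independent uniform time stamps, and draw one more uniform stamp $U$. Let $\Xi_n$ be obtained from $\psi_n$ by applying, in reverse order, the operators whose stamps exceed $U$. Let $\Xi_n^{(e)}$ be defined in the same way with $\mathcal T_e$ omitted.

The function $\Xi_n^{(e)}$ has the same law as $\chi_{e,n}$. The difference $\Xi_n-\Xi_n^{(e)}$ is either zero or a contraction applied to $(\mathcal T_e-I)\chi_{e,n}$. By (7),
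$$\mathbb E\|P_e\Xi_n\|^2\le\frac{\mathbb E\mathcal D_n}{w(1-w)}+12\,\mathbb E\|y_n\|^2 .$$
Lemma 3 and (2) then give
$$\kappa_e^-\sum_{n<T}R^{2n}\mathbb E\|P_e\Xi_n\|^2\le12000\sum_{n<T}R^{2n}\mathbb E\Delta_{e,n}.$$
This inequality is trivial when $\kappa_e^-=0$.

Now sum over the links. We have $\sum_e\kappa_e^-\|P_eX\|^2\ge\frac12\lambda^-\|X\|^2$ on $\mathcal V$, and $\|\Xi_n\|\ge\|\psi_{n+1}\|$. Therefore
$$\frac{\lambda^-}{24000}\sum_{n<T}R^{2n}M_{n+1}\le\sum_{n<T}R^{2n}(M_n-M_{n+1})=M_0-R^{2T}M_T+(R^2-1)\sum_{n<T}R^{2n}M_{n+1}.$$
Since $R^2-1\le2.05\gamma\le\lambda^-/24000$, it follows that $M_T\le(m-1)R^{-2T}$. Finally,
$$\mathbb E\|\Phi_T-J\|^2\le\mathbb E\operatorname{tr}\psi_T\le\sqrt{mM_T}\le mR^{-T}.\qquad\square$$

## APPENDIX C: PROOF OF THEOREM 4

The hypothesis implies $D\le2\tau$. Consider a *window* of $3mD$ rounds, divided into three *stages* of $mD$ rounds.

Place a token on each worker at the start of the window. At each exchange, the two tokens on the link *meet* and swap places. A token is *reflected* if two of its consecutive hops use the same link. It is *good* if it is never reflected in the window and makes at most $Km$ hops.

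Every token hops at least once in any $D$ consecutive rounds. So a good token moves at least $m$ steps per stage, always in the same direction. Let $\mathcal R$ and $\mathcal L$ be the sets of good tokens moving clockwise and counterclockwise. Call the window *good* if both sets have at least $m/4$ elements.

**Step 1: A window is good with probability at least $15/16$.** The number of tokens whose first hop is clockwise is a sum of $m$ indicators of mean $1/2$. The indicators of nonadjacent workers are independent, so the variance is at most $3m/4$. The sum deviates from $m/2$ by more than $m/8$ with probability at most $48/m$.

The expected number of exchanges is $3m^2D/\tau\le6m^2$. Hence the expected number of tokens with more than $Km$ hops is at most $12m/K$.

Suppose that a link fires in rounds $t$ and $t+\xi$. A reflection at a given endpoint requires the other link there to be idle in rounds $t+1,\dots,t+\xi-1$. By independence and stationarity, given $\xi$ this has probability
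$$\sum_{a\ge\xi}q(a)/\tau\le(D-\xi+1)/\tau .$$
The expected number of reflections is therefore at most $12m^2(D-\tau+1)/\tau\le12m/K$.

By Markov's inequality, each of the last two counts exceeds $m/16$ with probability at most $192/K$. Outside an event of probability $432/K<1/16$, both $\mathcal R$ and $\mathcal L$ have at least $3m/8-m/8=m/4$ elements.

**Step 2: A good window contracts.** Fix the exchanges of a good window, and let $\Phi$ be their product. Then $\Phi^\top$ is the transition matrix of a particle that rides on a token and, at each meeting, switches to the other token with probability $1/m$. Put $b=4^{-K}\le(1-1/m)^{Km}$. A particle on a good token stays on it for any specified part of the window with probability at least $b$.

Lift all positions to $\mathbb Z$. If the particle is never on a given token, their difference can pass a multiple of $m$ only when that token meets the particle's carrier. The same applies to two tokens. In particular, every token of $\mathcal R$ meets every token of $\mathcal L$ in every stage.

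- *First stage.* Suppose that the particle is never on a good token. If its displacement is nonpositive, every token of $\mathcal R$ meets its carrier. Otherwise every token of $\mathcal L$ does. In both cases it declines at least $m/4$ chances to switch to a good token, which has probability at most $(1-1/m)^{m/4}<4/5$. So it ends the stage on a good token with probability at least $b/5$.
- *Second stage.* From a token of $\mathcal L$, the particle reaches any given token of $\mathcal R$ by a single switch with probability at least $b^2/m$. From any good token, it thus ends the stage in $\mathcal R$ with probability at least $b^2/4$.
- *Third stage.* From $\mathcal R$, it ends on any given token of $\mathcal L$ with probability at least $b^2/m$.

Hence $\Phi^\top$ has at least $m/4$ columns whose entries are all at least $b^5/(20m)$. Every entry of the doubly stochastic matrix $\Phi^\top\Phi$ is then at least $c/m$, where $c=b^{10}/1600$. This gives $\|\Phi-J\|^2=\|\Phi^\top\Phi-J\|\le1-c$.

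**Step 3: Many windows.** By stationarity and Markov's inequality, at least half of $n$ consecutive windows are good with probability at least $7/8$. Every window satisfies $\|\Phi-J\|\le1$, and these norms are submultiplicative. On that event, $\|\Phi_{3mDn}-J\|^2\le(1-c)^{n/2}$. This proves the first claim, and taking $\varepsilon=1/8$ gives the second. □

## APPENDIX D: PROOF OF THEOREM 5

**Step 1: A slow mode.** Let $X=\xi/\tau-1$. Then $|X|\le1$, $\mathbb EX=0$ and $\mathbb EX^2=s^2$. On the circle $|z|=60s^2\le1/2$,
$$\big|\mathbb E\exp((2\pi\mathrm i+z)X)-1\big|\le\tfrac12(2\pi+\tfrac12)^2\exp(\tfrac12)\,s^2<38s^2,$$
$$|1-\exp(-z)|\ge0.7|z|=42s^2.$$
By Rouché's theorem, $\mathbb E\exp((2\pi\mathrm i+z)X)=\exp(-z)$ for some $z$ inside the circle. Put $\theta=(2\pi\mathrm i+z)/\tau$ and $\nu=\operatorname{Re}\theta$. Then
$$\mathbb E\exp(\theta\xi)=1,\qquad0\le\nu\le60s^2/\tau,\qquad\exp(\theta)\ne1.$$
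Here $\nu\ge0$ follows from $1\le\mathbb E\exp(\nu\xi)$, and the last property follows from $\tau\ge2$.

Let $n_i(t)$ be the first round after round $t$ in which the link of leaf $i$ fires. For fixed $t$ these variables are independent, and $\Pr(n_i(t)=t+j)=q(j)/\tau$. Consequently,
$$\mathbb E\exp\big(\theta(n_i(t)-t)\big)=\frac{\exp(\theta)\,\big(\mathbb E\exp(\theta\xi)-1\big)}{\tau(\exp(\theta)-1)}=0.\tag{8}$$

**Step 2: An almost conserved sum.** Start with $x_0(0)=0$ at the hub and $x_i(0)=\exp(-\mathrm i\,n_i(0)\operatorname{Im}\theta)$ at the leaves. All later values have modulus at most one. Define
$$Z_t=\sum_{i\text{ leaf}}x_i(t)\exp(\theta n_i(t)),$$
so that $Z_0\ge m-1$.

In round $t+1$, the total value of the leaves that fire changes by $x_0(t)-x_0(t+1)$. Each of these leaves then draws an independent new interval, and $\mathbb E\exp(\theta\xi)=1$. Therefore
$$\mathbb EZ_{t+1}-\mathbb EZ_t=\exp(\theta(t+1))\,\mathbb E[x_0(t)-x_0(t+1)].$$
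It follows that $|\mathbb EZ_T|\ge m-1-2T\exp(\nu T)$.

**Step 3: Comparison with consensus.** Let $\bar x$ be the conserved average of all $m$ values, and split $x_i(T)=(x_i(T)-\bar x)+\bar x$ in $Z_T$. Apply Cauchy–Schwarz to the first part. For the second, use $|\bar x|\le1$, independence and (8). This gives
$$\mathbb E|Z_T|\le\exp(\nu(T+D))\big(m\,\mathbb E\|\Phi_T-J\|+\sqrt m\big).$$
Take $T=T_{1/m}$ and suppose that $T\le\sqrt m$. Then $m-1\le4\sqrt m\exp(\nu(T+D))$. Since $\nu D\le1$ and $m\ge3$, we obtain $\nu T\ge\frac12\ln m-3$. The bound $\nu\le60s^2/\tau$ completes the proof. □
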